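# A short proof of the optimal nonpositive bounds for linear functionals on monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rychlik determined the supremum of $\int gh$ over nondecreasing functions $g$ on a finite interval with zero mean and unit $L^2$ norm. His main theorem treats square integrable $h$ whose centered antiderivative is positive inside the interval. We prove it, together with its attainability statements, by one change of the order of integration and the Schwarz inequality. The proof shows that under these assumptions the bound is always zero and is never attained. One more step extends the formula to integrable $h$ with a nonnegative centered antiderivative, provided that $gh$ is integrable. In that setting the bound can be strictly negative.

*Mathematics subject classification:* 26D15, 46E30.

*Key words and phrases:* linear functional, monotone function, optimal bound, level set, Schwarz inequality.

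## 1. Introduction and motivation

Let $(a,b)$ be a finite interval, and let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $L^2(a,b)$. Rychlik [8] studied the maximization of

$$T_h(g)=\int_a^b g(x)h(x)\,dx$$

for a fixed $h\in L^2(a,b)$ over the set

$$\mathcal C=\{g\in L^2(a,b):\ g \text{ nondecreasing},\ (g,1)=0,\ \|g\|=1\}.$$

For $(a,b)=(0,1)$, this is the set of standardized quantile functions. The problem then asks for sharp mean–variance bounds on expectations of order statistics, records and similar quantities.

The answer depends on the centered function and its antiderivative,

$$h_0=h-\frac1{b-a}\int_a^b h(t)\,dt,\qquad H_0(x)=\int_a^x h_0(t)\,dt .$$

Note that $H_0(a)=H_0(b)=0$ and that $T_h=T_{h_0}$ on $\mathcal C$. If $H_0$ takes a negative value, the supremum is positive and is found by the classical method of Moriguti [7]. We do not revisit that case.

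For $a<\theta<b$, put

$$w(\theta)=\left[\frac{(\theta-a)(b-\theta)}{b-a}\right]^{1/2},\qquad u_\theta=\frac1{w(\theta)}\left(\mathbf 1_{(\theta,b)}-\frac{b-\theta}{b-a}\right).$$

The function in parentheses has zero mean and norm $w(\theta)$, so $u_\theta\in\mathcal C$. For every integrable $h$,

$$T_h(u_\theta)=\frac1{w(\theta)}\int_\theta^b h_0(x)\,dx=-\frac{H_0(\theta)}{w(\theta)}. \tag{1.1}$$

The main result of [8], Theorem 4 there, states that if $h\in L^2(a,b)$ and $H_0>0$ on $(a,b)$, then

$$T_h(g)\le -m\quad\text{for all } g\in\mathcal C,\qquad\text{where } m=\inf_{a<\theta<b}\frac{H_0(\theta)}{w(\theta)}. \tag{1.2}$$

It also states that equality holds for $u_\theta$ if the infimum is attained at $\theta$, and holds in the limit along $u_\theta$ if the infimum is approached at an endpoint. (The steps displayed in [8, (3.5)] are $w(\theta)u_\theta/H_0(\theta)$. They must be rescaled to unit norm to belong to $\mathcal C$.)

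The proof in [8] first derives $T_h<0$ from Moriguti's inequality. It then passes to a dual problem of norm maximization, identifies extreme points, decomposes step functions into convex combinations of them, and approximates general functions by step functions. Discrete counterparts are due to Goroncy and Rychlik [3]. The reduction of a monotone problem to two-valued vectors also appears in the earlier work of Abelson and Tukey [1].

The shortest alternative known to us is to write $g$ as an integral mixture of the steps $u_\theta$ and to estimate its norm by Minkowski's integral inequality. This is a standard device, familiar from the derivation of Sobolev inequalities from isoperimetric ones (see, e.g., Cabré and Ros-Oton [2]).

In Section 2 we show that no estimate of norms of mixtures is needed. The hypothesis $h\in L^2(a,b)$ forces $m=0$, so (1.2) is just a statement about the sign of $T_h$. In Section 3 we show that the same sign statement gives (1.2) also for integrable $h$, where $m$ can be positive. Both proofs are self-contained.

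## 2. Zero bounds

We start with a classical fact, proved by the layer cake formula. Inequalities of this kind underlie [7] and are found in Marshall and Olkin [6]. For square integrable functions it is part of the description of the polar of the monotone cone (see, e.g., Li, Peng, Shao and Teo [4, Proposition 1]).

**THEOREM 1.** *Let $g$ be nondecreasing and nonconstant on $(a,b)$, and let $f$ and $fg$ be integrable. Suppose that $F(x)=\int_a^x f(s)\,ds$ is nonnegative on $[a,b]$ and $F(b)=0$. Then $\int_a^b fg\le0$, and the inequality is strict if $F>0$ on $(a,b)$.*

*Proof.* For each real $t$, the set $\{g>t\}$ is, up to one point, an interval $(\theta(t),b)$ with $a\le\theta(t)\le b$. We have

$$g(x)=\int_{\mathbb R}\left(\mathbf 1_{\{g(x)>t\}}-\mathbf 1_{\{t<0\}}\right)dt,$$

and the absolute value of the integrand integrates to $|g(x)|$. Since $fg$ is integrable and $F(b)=0$, Fubini's theorem gives

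$$\int_a^b f(x)g(x)\,dx=\int_{\mathbb R}\int_{\{g>t\}}f(x)\,dx\,dt=-\int_{\mathbb R}F(\theta(t))\,dt\le0. \tag{2.1}$$

For $\inf g<t<\sup g$ we have $a<\theta(t)<b$, which gives the strict inequality. □

The next theorem is Rychlik's, with the value of the bound made explicit.

**THEOREM 2.** *If $h\in L^2(a,b)$ and $H_0>0$ on $(a,b)$, then $m=0$ and $T_h(g)<0$ for all $g\in\mathcal C$. In particular, (1.2) holds. The infimum defining $m$ is not attained in $(a,b)$, and $T_h(u_\theta)\to0$ both as $\theta\searrow a$ and as $\theta\nearrow b$.*

*Proof.* No element of $\mathcal C$ is constant, so Theorem 1 with $f=h_0$ gives $T_h(g)<0$. By the Schwarz inequality on $(a,\theta)$,

$$0<\frac{H_0^2(\theta)}{w^2(\theta)}\le\frac{b-a}{b-\theta}\int_a^\theta h_0^2(x)\,dx\longrightarrow0\qquad\text{as }\theta\searrow a.$$

The limit at $b$ follows in the same way from $H_0(\theta)=-\int_\theta^b h_0$. Hence $m=0$, and (1.1) gives the last assertion. □

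This proves every assertion of [8, Theorem 4]. The case of an infimum attained at an interior point never occurs under its hypotheses.

For example, the minimum of $n\ge2$ independent identically distributed variables corresponds to $h(x)=n(1-x)^{n-1}$ on $(0,1)$. Here $H_0(x)=1-x-(1-x)^n>0$, so the sharp upper bound on its standardized expectation is zero. Rychlik obtains this value by computing the infimum. He observes that zero is a common outcome, and that a negative bound requires $H_0$ to be at least of the order of $w$ at both endpoints. Theorem 2 shows that no square integrable $h$ meets this requirement. In other words, the steps $u_\theta$ tend weakly to zero at the endpoints. An unattained zero supremum in a related problem is exhibited by Liu, Vanduffel and Bernard [5, Example 3.5].

## 3. Negative bounds

To obtain the negative bounds discussed in [8], one has to admit $h\notin L^2(a,b)$. It suffices to apply Theorem 1 to $h_0+mg$ in place of $h_0$. The argument does not use Theorem 2, so it also gives a second proof of (1.2), one that does not rely on the vanishing of $m$.

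**THEOREM 3.** *Let $h\in L^1(a,b)$ and $H_0\ge0$ on $[a,b]$, and define $m$ as in (1.2). Then*

$$T_h(g)\le-m\qquad\text{for all } g\in\mathcal C \text{ with } gh\in L^1(a,b).$$

*The bound is attained by $u_\theta$ whenever $\theta$ minimizes $H_0/w$, and it is approached by $u_{\theta_k}$ for every minimizing sequence $(\theta_k)$. If $m>0$, the steps $u_\theta$ with minimizing $\theta$ are, up to null sets, the only functions that attain it.*

*Proof.* Put $f=h_0+mg$. Then $f$ and $fg$ are integrable, $F(a)=F(b)=0$, and $\int_a^b fg=T_h(g)+m$. Formula (1.1), with $g$ in place of $h$, gives $\int_a^\theta g=-w(\theta)(g,u_\theta)$. Thus, for $a<\theta<b$,

$$F(\theta)=\big[H_0(\theta)-m\,w(\theta)\big]+m\,w(\theta)\big[1-(g,u_\theta)\big]. \tag{3.1}$$

The first bracket is nonnegative by the definition of $m$, and the second equals $\frac12\|g-u_\theta\|^2$. Since $m\ge0$, we have $F\ge0$, and Theorem 1 yields $T_h(g)+m\le0$. The assertions about $u_\theta$ and $u_{\theta_k}$ follow from (1.1).

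If $T_h(g)=-m$, then by Theorem 1 the function $F$ vanishes at some $\theta\in(a,b)$. For $m>0$, both brackets in (3.1) vanish there. So $\theta$ minimizes $H_0/w$, and $g=u_\theta$ almost everywhere. □

Testing against $g$ itself is the idea behind the usual duality proof of Minkowski's inequality. Here it replaces that inequality and its equality conditions by the single identity (3.1).

For $h\in L^2(a,b)$, the integrability of $gh$ is automatic. Theorem 3 therefore also contains [8, Theorem 3], where $H_0\ge0$ has an interior zero $\theta$ and the zero bound is attained by $u_\theta$.

Both modes of attainment occur with $m>0$. Take $(a,b)=(0,1)$ and $h=H_0'$, which is integrable in each of the following cases.

- If $H_0(x)=[x(1-x)]^\alpha$ with $0<\alpha<\frac12$, the bound is $-2^{1-2\alpha}$, and it is attained only by $u_{1/2}$.
- If $H_0(x)=[x(1-x)]^{1/2}$, the bound is $-1$, and it is attained by every $u_\theta$.
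- If $H_0(x)=(1+x)[x(1-x)]^{1/2}$, the bound is $-1$. It is not attained, but it is approached by $u_\theta$ as $\theta\searrow0$.

The same argument handles weighted spaces. Let $W$ be a finite Borel measure on $(a,b)$ that is not concentrated at one point, let $h\in L^2(W)$, and take all means and inner products with respect to $W$. For each interval $A$ of the form $(\theta,b)$ or $[\theta,b)$ that has neither zero nor full measure, let $u_A$ be its centered and normalized indicator. Suppose that $m=-\sup_A(h,u_A)$ is nonnegative. For $g\in\mathcal C$ and $f=h_0+mg$, the Schwarz inequality gives $(f,u_A)\le-m+m=0$. As $f$ has zero mean, it follows that $\int_{\{g>t\}}f\,dW\le0$ for every $t$. The first equality in (2.1), with $W$ in place of Lebesgue measure, then gives $(h,g)+m\le0$. Hence

$$\sup_{g\in\mathcal C}(h,g)=\sup_A\,(h,u_A)$$

whenever the right-hand side is nonpositive. For measures with finite support, this is the corresponding bound for monotone sequences.
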